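# The Memory Needed to Adapt in Online Scheduling with Multi-Stage Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to schedule $K$ multi-stage tasks for the best reward-to-cost ratio. Each of $M$ task types is a fixed, unknown episodic Markov decision process (MDP) with $S$ states. The arrival distribution is hidden and takes a new value in each of $L$ periods. Tasks consume $d$ resources, whose posted relative prices may also change between periods. For a scheduler with $B$ bits of memory, and with $N=MS$, we prove that the minimax regret is
$$\tilde\Theta\Big(\sqrt{NK}+\sqrt{LK}+\sqrt{NLK}\,(N/B)^{3/(2d)}\Big).$$
This holds for known $K$ and $L$, at least two types, and fixed numbers of resources, actions (at least two) and stages (at least three). It requires that $K$ exceed a polynomial in $N$, that periods average at least $B$ tasks, and that $N\log K\lesssim B\lesssim NS$. Consequently, when periods are long and numerous, adapting as fast as a scheduler that knows the MDPs takes $\tilde\Theta(\min\{N^{1+d/3},NS\})$ bits. For a fixed number of types, this is $S^{4/3}$ with one resource and $S^{5/3}$ with two. With three or more it is $S^2$, the size of the whole model.

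## 1 Introduction

A cloud platform or an online store serves a stream of tasks that unfold in stages, and it wants the most reward per unit of cost. [Xu *et al.*, 2025] modeled each task as an episodic MDP and obtained $O(K^{3/4})$ regret under a fixed arrival distribution. They identified two difficulties. The stages of a task depend on one another, and the ratio couples different tasks, so that the right way to serve one type depends on which other types arrive.

The second difficulty matters most when the workload shifts. A new mix of tasks can change the optimal policy of every type, although no MDP has changed. For single-stage tasks whose options are revealed, [Neely, 2024] showed that $O(1/\epsilon^2)$ tasks suffice to adapt to accuracy $\epsilon$. With multi-stage tasks, a scheduler that has stored the transition kernels can simply plan again, whereas one that has stored a Q-table may have to learn again. This distinction is already present in [Xu *et al.*, 2025], whose theorem concerns a model-based algorithm and whose experiments use a simplified, sample-based version.

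We therefore ask: *how much must a scheduler remember about its tasks in order to adapt quickly?* We answer this question for long horizons and long periods, up to logarithms and factors polynomial in the numbers of actions and stages.

**Algorithm Design:** We propose Bisection with Anchored Q-learning (BAQ). It stores value functions at about $J^d$ selected resource prices, where $J$ is a parameter. At any other price, it learns only the difference between the true values and an interpolation of the stored ones. This difference has second moment $O(J^{-3})$ along good policies, so relearning takes about $J^3$ times fewer tasks.

**Theoretical Analysis:** We prove a matching lower bound for every scheduler with bounded memory, however it encodes its experience (Theorem 1). With a single cost and many long periods, the period length needed for accuracy $\epsilon$ is
$$\tilde\Theta\big((1+N^4/B^3)/\epsilon^2\big)$$
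within the range of that theorem. Thus a memory the size of a Q-table is no better than restarting, up to the suppressed factors. On the other hand, $\tilde O(N^{4/3})$ bits recover the $1/\epsilon^2$ rate for known tasks.

Both difficulties are needed for this effect. Single-stage tasks have no kernels to remember. If the objective is total reward, Q-learning has regret $\tilde O(\sqrt{NK})$ under arbitrary arrivals [Jin *et al.*, 2018].

## 2 Related Work

**Ratio maximization.** The reduction of a ratio to a priced objective is due to [Dinkelbach, 1967]. For revealed single-stage tasks, [Neely, 2021] proved that the optimal gap is of order $K^{-1/2}$, and [Neely, 2024] added adaptivity and time-average constraints. [Xu *et al.*, 2024] treated bandit feedback, and [Xu *et al.*, 2025] treated multi-stage tasks. [Suttle *et al.*, 2021] proved asymptotic convergence for ratio MDPs. None of these papers quantifies the role of memory.

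**Changing rewards and limited memory.** [Wu *et al.*, 2021] obtained $\sqrt K$ regret for multi-objective MDPs with adversarial preferences by storing the empirical model. Model-free methods with small space were analyzed for a fixed reward by [Strehl *et al.*, 2006; Jin *et al.*, 2018]. [Sun *et al.*, 2019] separated model-based from model-free learning with rich observations, using a restriction on information access. Recent information-theoretic bounds relate memory to the number of batches in bandits [Huang *et al.*, 2026; Lyu and Huang, 2026].

**Techniques.** Our batched update and our use of a reference function follow [Zhang *et al.*, 2020] and variance-reduced value iteration [Sidford *et al.*, 2018]. Reusing stored values under new reward weights is also the aim of successor features [Barreto *et al.*, 2017]. Our lower bound uses ridgelets [Candès, 1999]. It is related to lower bounds for approximating or sketching averages of hinge functions [Bourgain *et al.*, 1989; Andoni *et al.*, 2020; Li *et al.*, 2023]. Those results concern static approximation, whereas a scheduler can draw fresh samples. Our theorem determines how stored bits trade against such samples.

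## 3 System Model

There are $M$ types, $S$ states, $A$ actions and $H$ steps, and $N=MS$. We write $x=(m,h,s)$ for a state labeled by its type and step, and $z=(x,a)$ for a *pair*. Playing $z$ produces a reward in $[0,1]$, a consumption vector in $[1,2]^d$ and a next state. Their joint law is unknown and depends only on $z$. Let $r(z)$ and $c(z)$ be the means, and let $P_z$ be the law of the next state.

Type $m$ starts at a fixed state $x_1^m$ and reaches a terminal state after step $H$. A random start can be handled by prepending a step without reward or cost.

**Periods:** The $K$ tasks are divided into $L\le K$ consecutive periods, of lengths $n_\ell$. In period $\ell$, types are drawn independently from a distribution $p_\ell$. Consumption is billed by its inner product with a *tariff* $w_\ell$ in the probability simplex of $\mathbb R^d$. All of these are fixed in advance.

The scheduler knows $K$ and $L$, and it sees the tariff and type of each task on arrival. It is told neither $p_\ell$ nor the period boundaries. For $d=1$ the tariff is always $1$, so only the arrivals change.

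**Regret:** Let $R_k\in[0,1]$ and $C_k\in[1,2]$ be the total reward and total bill of task $k$, divided by $H$. Let $\theta^*_\ell$ be the largest ratio $\mathbb E R/\mathbb E C$ of any policy under $(p_\ell,w_\ell)$. Define
$$\theta^\pi_\ell=\frac{\sum_{k\in\ell}\mathbb E R_k}{\sum_{k\in\ell}\mathbb E C_k},\qquad \mathcal R=\sum_{\ell=1}^L n_\ell\,(\theta^*_\ell-\theta^\pi_\ell).$$
For $d=L=1$ this is the regret of [Xu *et al.*, 2025].

**Memory:** A $B$-bit scheduler carries at most $B$ bits from one task to the next. Computation, randomness, the task index and the tariffs posted so far are free. Let $\mathcal R^*(B)$ be the minimax regret of such schedulers.

**Prices:** At a *price* $\lambda\in[0,1]^d$, the payoff of a step is $(\text{reward}-\langle\lambda,\text{consumption}\rangle)/H$. Its mean is $u_\lambda(z)$. Let $V_\lambda,Q_\lambda$ be the optimal value functions for this payoff, and let $V^\pi_\lambda$ be the value of a policy $\pi$. These are convex and $2\sqrt d$-Lipschitz in $\lambda$.

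The function $G_\ell(\theta)=\sum_m p_\ell(m)V_{\theta w_\ell}(x_1^m)$ is the maximum over policies of $\mathbb E R-\theta\,\mathbb E C$. It vanishes at $\theta^*_\ell\in[0,1]$, and
$$1\le G_\ell(\theta)/(\theta^*_\ell-\theta)\le2\qquad(\theta\ne\theta^*_\ell).\tag{1}$$

**Notation:** Put $n=\lceil K/L\rceil$ and
$$\iota=C\log(2MSAHK),\qquad \beta(\nu)=C\sqrt{\iota/\max\{\nu,1\}}.$$
Each $C$ denotes a sufficiently large constant. Constants, including those in $O$ and $\Omega$, may depend on $d$. A tilde also hides factors polynomial in $A$, $H$ and $\iota$. The norm $|\cdot|$ is Euclidean, and an empty average is $0$.

## 4 Algorithm Design

Fix an integer $J\ge1$ with $J^d\le S$. BAQ has three components: a search for the ratio, a one-time training of each type, and a learner that restarts whenever the price changes.

### 4.1 Bisection on the Ratio

Every change of price causes some relearning. We therefore replace the Robbins–Monro iteration, which moves the price after each task, by a bisection that moves it rarely. Let $\tau=\lceil\log_2 2n\rceil$. The threshold $\rho$ is specified in (6).

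**Algorithm 1: BAQ**

1. Start a *round* with the interval $[0,1]$.
2. Start a *phase*. Let $\theta$ be the midpoint of the interval and set $Z=0$. Reset the corrections and batches of Section 4.3.
3. Serve arriving tasks. If the type is still being trained, continue its training. Otherwise use Algorithm 2 at price $\theta w$, where $w$ is the tariff. In both cases add $R_k-\theta C_k$ to $Z$.
4. When $|Z|\ge\rho$, keep the upper half of the interval if $Z>0$ and the lower half otherwise. Go to line 2, or to line 1 if the round has had $\tau$ phases.
5. Also go to line 1 if a phase serves $n$ tasks without reaching the threshold, or before serving a task whose tariff has changed.

### 4.2 Anchor Prices

Each type is trained separately, on its first arrivals.

The subroutine SOLVE takes $O(J^d)$ prices and returns one table $g$ for each. It sets $g=0$ at the terminal state and works through $h=H,\dots,1$. For each pair $z$ at step $h$, it runs the UCB-Hoeffding algorithm of [Jin *et al.*, 2018] on
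$$T_0=\lceil CH^7A^3S^3J^6\iota^2\rceil$$
fresh tasks, with an artificial reward of $1$ at $z$ and $0$ elsewhere. Suppose this run visits $z$ exactly $\nu$ times. For each price, let $\bar Q(z)$ be $\beta(\nu)$ plus the average of "payoff $+\,g$(next state)" over these visits. Then set $g(x)=\min\{1,\max_a\bar Q(x,a)\}$. All tables take values in $[-2d,1]$.

We select prices with the following result.

**Fact 1** [Bronshtein and Ivanov, 1975]. *For $0<\epsilon\le1$, every compact convex set in a fixed ball of $\mathbb R^{d+1}$ is within Hausdorff distance $\epsilon$ of a polytope with $O(\epsilon^{-d/2})$ vertices.*

Apply this with $\epsilon/2$ to the convex hull of a finite set. Project the vertices onto the hull and use Carathéodory's theorem. This gives a *subset* of $O(\epsilon^{-d/2})$ points whose convex hull is within $\epsilon$ of every point of the set.

Training has three steps.

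1. Run SOLVE on the grid of mesh $J^{-2}$ in $[0,1]^d$, taking $J^d$ prices at a time. Keep only the initial values $\hat v(\lambda)=g(x_1^m)$. Put $Y_\lambda=(\lambda,\hat v(\lambda)+|\lambda|^2)$.
2. Choose $O(J^d)$ grid points $\lambda_i$, called *anchors*, so that the convex hull of the $Y_{\lambda_i}$ is within $J^{-2}$ of every $Y_\lambda$.
3. Run SOLVE on the anchors and keep their tables $g_i$.

Training all types takes at most $K_0=\tilde O(NS^3J^{d+6})$ tasks.

For an arbitrary price $\lambda$, let $\lambda'$ be a nearest grid point. By a fixed rule, choose convex weights $\alpha_i$ with $|\sum_i\alpha_iY_{\lambda_i}-Y_{\lambda'}|\le J^{-2}$. Put $\bar\lambda=\sum_i\alpha_i\lambda_i$, and define the *reference* and its *excess* by
$$g_\lambda=\sum_i\alpha_ig_i+2\sqrt d\,|\lambda-\bar\lambda|,\qquad D_\lambda=g_\lambda-V_\lambda.\tag{2}$$

### 4.3 Anchored Q-Learning

The learner uses the identity
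$$Q_\lambda(z)=\big(u_\lambda(z)+P_zg_\lambda\big)-P_zD_\lambda.$$
The first term can be estimated from all past data. Only the second must be relearned.

For each pair $z$, keep the number $\nu(z)$ of visits since training. Also keep the sums, over these visits, of the rewards, the consumption vectors, and $g_i$(next state) for each anchor. These statistics are never reset. For any price they determine
$$U_\lambda(z)=\beta(\nu(z))+\text{average of }\big[\text{payoff at }\lambda+g_\lambda(\text{next state})\big].$$

Each pair also has a *correction* $\Delta(z)$, which is $0$ at the start of a phase. Define
$$\hat Q(z)=U_\lambda(z)-\Delta(z),\qquad \hat V(x)=\min\{g_\lambda(x),\max_a\hat Q(x,a)\},\qquad \hat D=g_\lambda-\hat V,\tag{3}$$
with $\hat V=0$ at the terminal state. The visits to $z$ within a phase are grouped into batches of sizes $t_1=H$ and $t_{j+1}=\lfloor(1+1/H)t_j\rfloor$.

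**Algorithm 2: Serving one task at price $\lambda$**

1. Compute (3) and act greedily with respect to $\hat Q$ throughout the task.
2. For each visited pair, record $\hat D$(next state) in its current batch and update its permanent statistics.
3. If the batch of $z$ is complete, with recorded values $\hat D_1,\dots,\hat D_t$, set
$$\Delta(z)=\frac1t\Big(\sum_i\hat D_i-3\sqrt{\iota\big(\textstyle\sum_i\hat D_i^2+J^{-3}\big)}\Big).\tag{4}$$

A batch needs only counters and two running sums. The grid values take $O(J^{2d})=O(SJ^d)$ numbers per type. Hence BAQ stores $O(NAHJ^d)$ numbers.

Each number is kept to $O(\iota)$ bits. We round the training tables up and $\hat D$ down, which preserves optimism. All rounding errors are an arbitrarily small inverse polynomial in $NAHK$, so the bonuses and constants absorb them. We suppress them below.

## 5 Theoretical Results

**Theorem 1.** *Fix $d\ge1$, $A\ge2$ and $H\ge3$. There are constants $c_0\in(0,1)$ and $C_0$ such that the following holds for $M\ge2$, $S\ge2d+3$ and $K\ge NS^{20}$.*

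*(a) If $C_0N\log K\le B\le\min\{c_0NS,\,K/L\}$, then*
$$\mathcal R^*(B)=\tilde\Theta\Big(\sqrt{NK}+\sqrt{LK}+\sqrt{NLK}\,(N/B)^{3/(2d)}\Big).$$

*(b) If $B\ge C_0NS\log K$, then $\mathcal R^*(B)=\tilde\Theta(\sqrt{NK}+\sqrt{LK})$.*

The three terms pay for learning the MDPs once, for tracking the arrivals, and for relearning what could not be stored. Comparing the last two gives the memory threshold.

**Corollary 1.** *In the setting of Theorem 1, suppose $N\le L\le K/(NS)$, and let*
$$B^\dagger=\min\{N^{1+d/3},\,NS\}.$$
*Then $\tilde O(B^\dagger)$ bits suffice for regret $\tilde O(\sqrt{LK})$, which is optimal even for known MDPs. With $B^\dagger/t$ bits, where $1/c_0\le t\le B^\dagger/N$, the minimax regret is $\Omega(t^{3/(2d)}\sqrt{LK}/H)$.*

Both statements follow from the next two theorems.

**Theorem 2.** *For every integer $J\ge1$ with $J^d\le S$, BAQ uses $O(NAHJ^d\iota)$ bits and has regret*
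$$\tilde O\Big(\sqrt{NK}+\sqrt{LK}+\sqrt{NLK/J^3}+NL/J+NS^3J^{d+6}\Big).$$
*A model-based variant uses $O(NSAH\iota)$ bits and has regret $\tilde O(\sqrt{NK}+\sqrt{LK}+NS)$.*

**Theorem 3.** *Let $M,A\ge2$, $H\ge3$, $S\ge2d+3$ and $K\ge N$. Every scheduler has worst-case regret $\Omega((\sqrt{NK}+\sqrt{LK})/H)$, and the second term applies even to known MDPs. If $N\le B\le\min\{c_0NS,K/L\}$, where $c_0$ depends only on $d$, then*
$$\mathcal R^*(B)=\Omega\big(\sqrt{NLK}\,(N/B)^{3/(2d)}/H\big).$$
*This last bound holds even if rewards and consumptions are known and each period's start and arrival distribution are announced.*

For $J=1$, training can be skipped, since $g_\lambda\equiv1$ satisfies Lemma 4 below. With $d=L=1$, this improves the $K^{3/4}$ rate of [Xu *et al.*, 2025] to $\tilde O(\sqrt{NK}+N)$ without storing a model.

### 5.1 Proof of Theorems 1 and 2

Let $\theta_k$ and $\lambda_k$ be the ratio guess and price at task $k$, and let $\pi_k$ be the policy used. Define
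$$\varepsilon_k=(V_{\lambda_k}-V^{\pi_k}_{\lambda_k})(x_1^{m_k})\in[0,3],\qquad \mathcal E=\mathbb E\sum_k\varepsilon_k.$$
Let $\Phi$ be the expected number of nonempty phases. Restarts increase the estimation error $\mathcal E$, and estimation errors cause restarts. The next two lemmas quantify these effects.

**Lemma 1.** *There is a factor $\Gamma=\tilde O(1)$, independent of $\rho$ and of the instance, such that*
$$\mathcal E\le\Gamma\Big(\sqrt{NK}+K_0+\sqrt{NK\Phi/J^3}+N\Phi/J\Big).\tag{5}$$

**Lemma 2.** *If $\rho\ge36\sqrt{n\iota}$, then, whatever learner serves the tasks in Algorithm 1,*
$$\Phi\le\tau(3L+4\mathcal E/\rho),\qquad \mathcal R\le2\mathcal E+9\rho(\Phi+L).$$

*Proof of Theorem 2.* Set
$$\rho=36\sqrt{n\iota}+8\tau\Gamma\big(\sqrt{Nn/J^3}+N/J\big).\tag{6}$$
Since $\sqrt{K\Phi}\le\sqrt n\,(L+\Phi)$, the lemmas give
$$\mathcal E\le\Gamma(\sqrt{NK}+K_0)+\frac{\rho(L+\Phi)}{8\tau}\le\Gamma(\sqrt{NK}+K_0)+\frac{\rho L+\mathcal E}{2}.$$
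Thus $\mathcal E$, $\rho\Phi$ and $\mathcal R$ are all $\tilde O(\sqrt{NK}+K_0+\rho L)$. Substituting (6) and $nL\le2K$ proves the first claim. The second follows from Lemma 2 with $\rho=36\sqrt{n\iota}$ and Lemma 5 below. ∎

*Proof of Theorem 1 and Corollary 1.* Theorem 3 supplies all the lower bounds.

For (a), take the largest $J$ with $C_0NJ^d\log K\le B$. Then $J^d\le S$ and $J^d=\tilde\Theta(B/N)$. Since $NJ\le K/L$, we have $NL/J\le\sqrt{NLK/J^3}$. Also $NS^3J^{d+6}\le NS^{10}\le\sqrt{NK}$. Theorem 2 now gives (a), and its model-based variant gives (b).

For the corollary, use $J=\lfloor N^{1/3}\rfloor$ if $N^{d/3}\le S$. The same inequalities hold, because $NJ\le NS\le K/L$. Otherwise use (b). ∎

### 5.2 Analysis of Estimation Errors

The guess $\theta$ takes at most $4n$ values, so Algorithm 1 uses prices from a fixed set of size at most $8K$. We invoke polynomially many concentration bounds, each failing with probability $O(e^{-\iota})$. They hold together with probability at least $1-(2NK)^{-3}$, and we call this the *good event*. Its complement contributes $O(1)$ to $\mathcal E$ and at most $1$ to $\Phi$.

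**Lemma 3.** *On the good event, every table $g$ that SOLVE returns for a price $\lambda$ satisfies $g\ge V_\lambda$. Moreover, $\mathbb E^\pi(g-V_\lambda)(x_h)\le J^{-3}$ for every policy $\pi$ and step $h$.*

*Proof.* The table at step $h+1$ is fixed before the samples for step $h$ are drawn. Hoeffding's inequality, for each possible sample size, gives
$$0\le\bar Q(z)-u_\lambda(z)-P_zg\le2\beta(\nu_z).$$
By backward induction, $g\ge V_\lambda$. The same induction bounds $(g-V_\lambda)(x)$ by the expected sum of $2\beta(\nu_z)$ along the $\bar Q$-greedy policy from $x$. Let $p(z)$ be the largest probability with which any policy visits $z$. Then
$$\mathbb E^\pi(g-V_\lambda)(x_h)\le2\sum_zp(z)\beta(\nu_z).$$

Theorem 1 of [Jin *et al.*, 2018] states that UCB-Hoeffding has regret $O(\sqrt{H^5SAT_0\iota})$ over $T_0$ episodes with probability $1-e^{-\iota}$. Together with Azuma's inequality, it gives
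$$\nu_z\ge T_0p(z)-\sqrt{\Xi T_0},\qquad \Xi=CH^5SA\iota.$$
So either $p(z)\le2\sqrt{\Xi/T_0}$ or $\nu_z\ge T_0p(z)/2$. In both cases $p(z)\beta(\nu_z)=O(\sqrt{\iota\Xi/T_0})$. Summing over the $SAH$ pairs of the type proves the claim, by the choice of $T_0$. ∎

The next lemma is the source of the exponent $3$. The interpolation error is $O(1/J)$ at every state, and its mean along a good policy is $O(1/J^2)$.

**Lemma 4.** *If the conclusion of Lemma 3 holds for a type, then $D_\lambda\ge0$ for every $\lambda$. Moreover, for every policy $\pi$ and $h\le H+1$,*
$$\mathbb E^\pi D_\lambda(x_h)^2=O\big(J^{-3}+(V_\lambda-V^\pi_\lambda)(x_1)/J\big).$$

*Proof.* Put $W=\sum_i\alpha_iV_{\lambda_i}$. The first $d$ coordinates in the definition of the weights give $|\lambda-\bar\lambda|=O(J^{-2})$. The last coordinate, with Lemma 3 at $h=1$, gives
$$W(x_1)+\sum_i\alpha_i|\lambda_i|^2\le V_{\bar\lambda}(x_1)+|\bar\lambda|^2+O(J^{-2}).$$
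The function $F=W-V_{\bar\lambda}$ is nonnegative by convexity, and the last display reads
$$F(x_1)+\sum_i\alpha_i|\lambda_i-\bar\lambda|^2=O(J^{-2}).\tag{7}$$
Hence, at every state,
$$0\le F\le2\sqrt d\sum_i\alpha_i|\lambda_i-\bar\lambda|=O(1/J).$$

Averaging the Bellman inequalities of the anchors gives $W(x)\ge u_{\bar\lambda}(x,a)+P_{(x,a)}W$ for every $a$. Let $\Sigma=\sum_{i<h}u_{\bar\lambda}(z_i)$. Then
$$\mathbb E^\pi[\Sigma+W(x_h)]\le W(x_1),\qquad \mathbb E^\pi[\Sigma+V_{\bar\lambda}(x_h)]\ge V^\pi_{\bar\lambda}(x_1).$$
Subtracting, and using (7) and the Lipschitz property, we obtain
$$\mathbb E^\pi F(x_h)\le(V_\lambda-V^\pi_\lambda)(x_1)+O(J^{-2}).$$
Multiplying by $\sup F=O(1/J)$ gives the required bound for $F^2$.

Finally,
$$D_\lambda=F+\sum_i\alpha_i(g_i-V_{\lambda_i})+\big(V_{\bar\lambda}-V_\lambda+2\sqrt d\,|\lambda-\bar\lambda|\big).$$
The second term lies in $[0,O(1)]$ and has mean at most $J^{-3}$. The third lies in $[0,O(J^{-2})]$. Both have second moment $O(J^{-3})$. ∎

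*Proof of Lemma 1.* Training contributes at most $3K_0$, so all sums below run over the other tasks.

**Step 1: Concentration.** For each $z$, draw the outcomes of its visits after training in advance. They form an i.i.d. sequence that is independent of training. Hoeffding's inequality gives
$$0\le U_\lambda(z)-u_\lambda(z)-P_zg_\lambda\le2\beta(\nu(z)).\tag{8}$$
Let $X_1,\dots,X_t$ be any block of consecutive next states in this sequence. On the good event,
$$\sum_i\log(1+sD_\lambda(X_i))\le st\,P_zD_\lambda+\iota,\tag{9}$$
$$\sum_iD_\lambda(X_i)\ge t\,P_zD_\lambda-\sqrt{2\iota t\,P_z(D_\lambda^2)}.\tag{10}$$
Here $s$ ranges over the powers of two in $[1/(CK),\sqrt{\iota J^3}]$. Inequality (9) is Markov's inequality for $\prod_i(1+sD_\lambda(X_i))$, in the spirit of [Catoni, 2012]. Inequality (10) is the lower-tail bound for nonnegative variables [Maurer, 2003]. It follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

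**Step 2: Optimism.** We show by induction over tasks that $\Delta(z)\le P_zD_\lambda$. By (3) and (8), this inequality implies $\hat Q\ge Q_\lambda$, $\hat V\ge V_\lambda$ and $0\le\hat D\le D_\lambda$.

The claim holds after a reset. At an update, the induction hypothesis gives $0\le\hat D_i\le D_\lambda(X_i)$. Since $y-y^2/2\le\log(1+y)$ for $y\ge0$, (9) yields
$$\sum_i\hat D_i-\frac s2\sum_i\hat D_i^2-\frac\iota s\le t\,P_zD_\lambda.$$
Take the largest power of two $s$ not exceeding $\sqrt{\iota/(\sum_i\hat D_i^2+J^{-3})}$. The left side is then at least $t\Delta(z)$ by (4), which completes the induction.

**Step 3: Error recursion.** At step $h$ of task $k$, with $\lambda=\lambda_k$, put
$$\phi_h^k=(\hat V-V_\lambda)(x_h^k),\qquad \chi_h^k=V_\lambda(x_h^k)-Q_\lambda(z_h^k),$$
$$\omega_h^k=P_{z_h^k}(D_\lambda^2)+D_\lambda(x_{h+1}^k)^2+J^{-3}.$$
Given the past and the type, $\sum_h\chi_h^k$ has mean $\varepsilon_k$. The greedy choice and (8) give
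$$\phi_h^k+\chi_h^k\le2\beta(\nu(z_h^k))+P_{z_h^k}D_\lambda-\Delta(z_h^k).\tag{11}$$
The bonuses sum over $k$ to $\tilde O(\sqrt{NK})$.

Fix a pair and a phase. The first batch has at most $H$ visits and $\Delta=0$. By Cauchy–Schwarz, the last two terms of (11) sum over this batch to at most $\sqrt{H\sum_{\rm batch}\omega_h^k}$. After a complete batch of size $t$, (4), (10) and $D_\lambda-\hat D=\hat V-V_\lambda$ give
$$t\,\big(P_zD_\lambda-\Delta(z)\big)\le\sum_{\rm batch}\phi_{h+1}^k+5\sqrt{\iota\sum_{\rm batch}\omega_h^k}.$$
This correction is used at most $(1+1/H)t$ times.

Each pair has $O(H\iota)$ batches per phase. Let $\hat\Phi$ be the realized number of phases. Applying Cauchy–Schwarz over batches gives
$$\sum_k(\phi_h^k+\chi_h^k)\le\Big(1+\frac1H\Big)\sum_k\phi_{h+1}^k+\tilde O\Big(\sqrt{NK}+\sqrt{N\hat\Phi\textstyle\sum_k\omega_h^k}\Big).\tag{12}$$

Multiply (12) by $(1+1/H)^{h-1}\le e$ and sum over $h$. The $\phi$ terms telescope, with $\phi_1^k\ge0$ and $\phi_{H+1}^k=0$. Lemma 4 gives $\mathbb E\sum_k\omega_h^k=O(K/J^3+\mathcal E/J)$. Taking expectations and using Cauchy–Schwarz again,
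$$\mathcal E=\tilde O\Big(K_0+\sqrt{NK}+\sqrt{N\Phi\,(K/J^3+\mathcal E/J)}\Big).$$
Solving for $\mathcal E$ proves (5). ∎

For the model-based variant, we include the standard argument of [Azar *et al.*, 2017; Wu *et al.*, 2021].

**Lemma 5.** *A learner with $O(NSAH\iota)$ bits achieves $\mathcal E=\tilde O(\sqrt{NK}+NS)$.*

*Proof.* Store the empirical model. Before each task, compute $\hat Q=\hat u_\lambda+\hat P\hat V+\beta(\nu)$ and $\hat V=\min\{1,\max_a\hat Q\}$ by backward induction, and act greedily. Hoeffding's inequality for payoff plus $V_\lambda$ gives $\hat V\ge V_\lambda$. Bernstein's inequality gives
$$\hat P_z(x')\le(1+1/H)P_z(x')+2H\iota/\nu.$$
Since $0\le\hat V-V_\lambda\le3$,
$$\phi_h^k+\chi_h^k\le(1+1/H)P_{z_h^k}(\hat V-V_\lambda)+2\beta(\nu)+\frac{6HS\iota}{\max\{\nu,1\}}.$$
Take expectations, sum over tasks, and telescope as in (12). ∎

### 5.3 Analysis of Decision Errors

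*Proof of Lemma 2.* Write $G_k$ and $\theta^*_k$ for the quantities of the period containing task $k$, and put $Z_k=R_k-\theta_kC_k$. The variables
$$Z_k+\varepsilon_k-G_k(\theta_k)\tag{13}$$
are martingale differences bounded by $6$. On the good event, their sum over any interval of at most $n$ tasks has absolute value at most $6\sqrt{2n\iota}\le\rho/4$.

**Number of phases.** Cut the periods into at most $2L$ windows, each of length at most $n$. At most $2L$ rounds contain the last task of a window. Any other round lies inside one window and has fewer than $n$ tasks. It therefore consists of $\tau$ phases that all reach the threshold.

We claim that such a round has a phase with $\sum\varepsilon_k>\rho/4$. Otherwise each phase, of length $t$, satisfies $|Z-tG(\theta)|\le\rho/2$. Then $G(\theta)$ has the sign of $Z$, and $t|G(\theta)|\ge\rho/2$. By (1), the bisection interval always contains $\theta^*$. In the last phase we then have $|\theta-\theta^*|\le1/(2n)$, so $t|G(\theta)|\le1$. This is a contradiction.

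Hence there are at most $2L+4\sum_k\varepsilon_k/\rho$ rounds on the good event. The bound on $\Phi$ follows.

**Regret.** Since $C_k\ge1$ and $\theta^\pi_\ell\le\theta^*_\ell$, we have $\mathcal R\le\mathbb E\sum_k(\theta^*_kC_k-R_k)$. Let $I_k$ be the indicator that $\theta_k<\theta^*_k$. By (1),
$$\theta^*_kC_k-R_k=(\theta^*_k-\theta_k)C_k-Z_k\le2I_kG_k(\theta_k)-Z_k.$$
The indicator $I_k$ is predictable, so (13) gives
$$\mathcal R\le2\mathcal E+\mathbb E\sum_k(2I_k-1)Z_k.$$
There are at most $\hat\Phi+L$ nonempty intersections of a phase with a period. On each of them $I_k$ is constant, and the stopping rule gives $|\sum Z_k|\le2\rho+2$. This proves the bound on $\mathcal R$. ∎

## 6 Lower Bounds

To prove Theorem 3, we hide about $J^d$ signs in the transitions out of each of about $N$ states. The best action depends on these signs through a function that oscillates with the price. There will be too many signs to store, and they will be too faint to relearn in one period.

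### 6.1 Ridge Functions

Let $\Lambda(s)=(1-|s-1|)_+$ be the tent on $[0,2]$. It is a second difference of a hinge, so we may define
$$\psi(s)=\sum_{i=0}^{d}(-1)^i\binom di\Lambda(s-i)=\sum_{i=0}^{d+2}(-1)^i\binom{d+2}i(i-s)_+.\tag{14}$$
Let
$$\mathcal V=\{J\}\times\{0,\dots,J-1\}^{d-1},\qquad \mathcal J=\mathcal V\times\{-1,\dots,dJ-1\}.$$
For $j=(v,t)\in\mathcal J$ and $y\in[0,1]^d$, put $\psi_j(y)=\psi(\langle v,y\rangle-t)$.

**Lemma 6.** *For almost every $y$, we have $\sum_j\psi_j(y)^2=\Omega(J^{d-1})$. For all real coefficients $a_j$,*
$$\int_{[0,1]^d}\Big(\sum_ja_j\psi_j\Big)^2dy=O\Big(\frac1J\sum_ja_j^2\Big).$$

*Proof.* Fix $v$, and let $s$ be the fractional part of $\langle v,y\rangle$. For almost every $y$, the values $\psi(s)=s$ and $\psi(1+s)=1-(d+1)s$ both occur among the $\psi_{(v,t)}(y)$. The sum of their squares is $\Omega(1)$. There are $J^{d-1}$ choices of $v$, which proves the first claim.

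For the second, put $\eta_v(s)=\sum_ta_{(v,t)}\Lambda(s-t)$ and $\varphi_v(s)=\sum_ta_{(v,t)}\psi(s-t)$. The integer translates of $\Lambda$ sum to $1$ and each integrates to $1$. Jensen's inequality therefore gives $\|\eta_v\|_2^2\le\sum_ta_{(v,t)}^2$. By (14), the Fourier transforms satisfy
$$|\hat\varphi_v(\xi)|=|2\sin\pi\xi|^d\,|\hat\eta_v(\xi)|.$$

Write $v=(J,v')$ and $y=(y_1,y')$, and extend the integral over $y_1$ to $\mathbb R$. By Plancherel's theorem, the integral in the lemma is at most
$$\frac1J\int_{\mathbb R}\int_{[0,1]^{d-1}}\Big|\sum_v\hat\varphi_v(\xi)\,e^{2\pi\mathrm i\,\xi\langle v',y'\rangle}\Big|^2dy'\,d\xi.$$
For fixed $\xi\ne0$, these exponentials are orthogonal on a cube of side $\lceil|\xi|\rceil/|\xi|\in[1,1+1/|\xi|]$. The inner integral is thus at most
$$(1+1/|\xi|)^{d-1}\,|2\sin\pi\xi|^{2d}\sum_v|\hat\eta_v(\xi)|^2.$$
The prefactor is bounded in $\xi$. A second application of Plancherel's theorem completes the proof. ∎

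### 6.2 Hard Instances

Suppose $(2d+3)J^d\le S$, and let $\delta\in(0,1]$. We use two actions and let any others be copies.

One type is *idle*, with reward $0$ and consumption $\mathbf 1$ at every step. The other $M-1$ types are *hard*. They have reward $1/2$ and consumption $\mathbf 1$ at every step, apart from one option at step 3.

* **Step 1** leads to a uniformly random state. Let $\mathcal X$ be the set of step-2 states of all hard types, so $|\mathcal X|=(M-1)S\ge N/2$. Each $x\in\mathcal X$ has hidden signs $b_{x,j}\in\{\pm1\}$ for $j\in\mathcal J$.
* **Step 2** offers actions $\sigma=\pm1$. The environment draws $j=(v,t)$ uniformly from $\mathcal J$, and then a sign $\zeta$ with mean $\delta b_{x,j}$. It moves to the state $(v,t+i)$, for $0\le i\le d+2$, with probability $2^{-d-2}\binom{d+2}i\big(1+\sigma\zeta(-1)^i\big)$.
* **Step 3** has at most $(2d+3)J^d$ states. In state $(v,t)$, an option adds reward $(t+\|v\|_1)/(16dJ)\in[0,1/4]$ and consumption $v/(2J)\in[0,1/2]^d$. All later transitions are deterministic.

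For $y\in[0,1]^d$, let $\lambda=(\mathbf 1+y)/(8d)$ and $\theta_0=\|\lambda\|_1\in[1/8,1/4]$. At this price, the option in state $(v,t)$ adds payoff $(t-\langle v,y\rangle)/(16dJH)$. An optimal policy takes it exactly when this is positive.

By (14), a hard task that plays $\sigma$ at $x$ and then acts optimally has expected payoff
$$\tfrac12-\theta_0+\mu(y)+\sigma f_x(y),\qquad f_x=\gamma\sum_jb_{x,j}\psi_j,\qquad \gamma=\frac{\delta}{2^{d+6}dJH|\mathcal J|}.\tag{15}$$
Here $\mu(y)\in[0,1/4]$ does not depend on $x$, $\sigma$ or the signs.

A period with parameter $y$ has tariff $\lambda/\theta_0$. Each of its tasks is hard with probability
$$q(y)=\frac{\theta_0}{1/2+\mu(y)}\in[1/6,1/2],$$
and the hard types are equally likely. With this choice, all terms other than $\sigma f_x(y)$ cancel against the idle payoff $-\theta_0$ in expectation.

### 6.3 Proof of Theorem 3

**From payoffs to ratios.** Fix an instance and a period $\ell$ with parameter $y$. Let $x_k$ and $\sigma_k$ be the state and action at step 2 of task $k$. Put
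$$G^*=\frac{q(y)}{|\mathcal X|}\sum_x|f_x(y)|,\qquad G^\pi=\frac1{n_\ell}\sum_{k\in\ell}\mathbb E\big[\mathbb 1\{k\text{ hard}\}\,\sigma_kf_{x_k}(y)\big].$$
By (15), the best expected payoff per task at price $\lambda$ is $G^*$, and the scheduler's average expected payoff is at most $G^\pi$. Moreover, $|G^\pi|\le G^*$ and $1\le C_k\le1+1/(2H)\le7/6$. Therefore
$$\theta^*_\ell-\theta^\pi_\ell\ \ge\ \tfrac67G^*-\max\{G^\pi,0\}\ \ge\ \tfrac67G^*-\tfrac12(G^*+G^\pi)\ \ge\ \tfrac13G^*-\tfrac12G^\pi.\tag{16}$$

Now draw all signs $b$ and all period parameters independently and uniformly. Khintchine's inequality and Lemma 6 give
$$\mathbb E\,G^*=\Omega(\gamma J^{(d-1)/2}).\tag{17}$$

**What the scheduler can know.** Generate each task from a *seed* that contains:

* a uniform number in $[0,1]$, which is compared with $q(y)$;
* a uniform $x\in\mathcal X$, a uniform $j\in\mathcal J$, and the sign $\zeta$;
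* one value of $i$ for each of the two values of $\sigma\zeta$.

Given $b$, the seeds are i.i.d., and their law depends on neither $y$ nor the actions. Its Kullback–Leibler divergence from the law with $\delta=0$ is at most $\delta^2$. So $t$ seeds carry at most $t\delta^2$ nats of information about $b$.

Suppose that a random variable $F_k$ has the following three properties:

1. The pair $(b,F_k)$ is independent of $y$ and of the uniform number and state in seed $k$.
2. On a hard task, $\sigma_k$ is a function of $(F_k,y,x_k)$.
3. The mutual information satisfies $I(b;F_k)\le I_0$.

Let $\bar b_{x,j}=\mathbb E[b_{x,j}\mid F_k]$. Pinsker's inequality and the independence of the signs give
$$\sum_{x,j}\mathbb E\,\bar b_{x,j}^{\,2}\le2\sum_{x,j}I(b_{x,j};F_k)\le2I_0.$$
Conditioning on $F_k$, and using Lemma 6 and Cauchy–Schwarz, we get
$$\mathbb E\big[\mathbb 1\{k\text{ hard}\}\sigma_kf_{x_k}(y)\big]\le\frac\gamma{|\mathcal X|}\sum_x\mathbb E\int\Big|\sum_j\bar b_{x,j}\psi_j\Big|\,dy=O\Big(\gamma\sqrt{\frac{I_0}{NJ}}\Big).$$

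Compare this with (16) and (17). There is a constant $\kappa\in(0,1)$, depending only on $d$, with the following property. If such variables exist for all $k$ with $I_0\le\kappa NJ^d$, then the regret averaged over instances is
$$\Omega\big(K\gamma J^{(d-1)/2}\big)=\Omega\big(K\delta J^{-(d+3)/2}/H\big).\tag{18}$$
Some fixed instance then has at least this regret.

**The memory term.** Let $F_k$ consist of the scheduler's random bits, the parameters of earlier periods, the memory at the start of the current period, and the seeds of earlier tasks in this period. Given $y$, these determine the run of the period up to task $k$, even if its start and arrival distribution are announced. Properties 1 and 2 therefore hold. The memory has entropy at most $B$, so property 3 holds with $I_0=B+n\delta^2$.

Set $\delta^2=B/n\le1$, and let $J$ be the least integer with $\kappa NJ^d\ge2B$. Then $J^d=\Theta(B/N)$, because $B\ge N$. The construction fits in $S$ states when $c_0$ is small enough. The bound (18) becomes
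$$\Omega\Big(\frac KH\sqrt{\frac Bn}\Big(\frac NB\Big)^{(d+3)/(2d)}\Big)=\Omega\Big(\frac{\sqrt{NLK}}H\Big(\frac NB\Big)^{3/(2d)}\Big).$$

**The learning term.** For an unrestricted scheduler, replace the memory in $F_k$ by the seeds of all earlier periods. Then $I_0=K\delta^2$. Taking $J=1$ and $\delta^2=\kappa N/K$ in (18) gives $\Omega(\sqrt{NK}/H)$.

**The tracking term.** We repeat a two-point argument of the kind used by [Neely, 2021] in every period. Take two known types with per-step rewards $0$ and $1/2$ and consumption $\mathbf 1$. At step 1, both offer an option that adds reward $1/4$ and consumption $\mathbf 1$. In each period the second type has probability $1/2+s\epsilon$, where $s$ is a fresh fair sign and $\epsilon=1/(8\sqrt n)$.

If the option is taken on an expected fraction $u$ of the period's tasks, the ratio is
$$\frac14+\frac{s\epsilon}{2(1+u/H)}.$$
The optimum is $u^*=0$ for $s=1$ and $u^*=1$ for $s=-1$. The loss in ratio is at least $\epsilon|u-u^*|/(8H)$.

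The two laws of the period's arrivals have divergence at most $16n\epsilon^2=1/4$, so their total variation distance is below $1/2$. Each decision is therefore wrong with probability at least $1/4$. Summing over tasks gives regret $\Omega(K\epsilon/H)=\Omega(\sqrt{LK}/H)$. ∎

## 7 Conclusion

We determined how memory affects the regret of reward-to-cost scheduling when the workload shifts, for long horizons and long periods. With many such periods and a fixed number of types, a scheduler with one or two resources can adapt at the optimal rate while storing polynomially less than the model. With three or more resources it cannot.

Our upper and lower bounds differ by logarithms and by factors polynomial in $A$ and $H$. The algorithm needs to know $L$, and the condition $K\ge NS^{20}$ comes from a training procedure that we did not optimize. It remains open whether the anchors can be learned during normal service without this initial cost.

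## References

[Andoni *et al.*, 2020] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.

[Azar *et al.*, 2017] M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

[Barreto *et al.*, 2017] A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. In *NeurIPS*, 2017.

[Bourgain *et al.*, 1989] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

[Bronshtein and Ivanov, 1975] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16(5), 1975.

[Candès, 1999] E. J. Candès. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 6(2), 1999.

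[Catoni, 2012] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 48(4), 2012.

[Dinkelbach, 1967] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7), 1967.

[Huang *et al.*, 2026] R. Huang, Z. Lyu, X. Zhu, and Z. Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

[Jin *et al.*, 2018] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

[Li *et al.*, 2023] Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*, 2023.

[Lyu and Huang, 2026] Z. Lyu and Z. Huang. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

[Maurer, 2003] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

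[Neely, 2021] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, 22, 2021.

[Neely, 2024] M. J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

[Sidford *et al.*, 2018] A. Sidford, M. Wang, X. Wu, and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*, 2018.

[Strehl *et al.*, 2006] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. In *ICML*, 2006.

[Sun *et al.*, 2019] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *COLT*, 2019.

[Suttle *et al.*, 2021] W. Suttle, K. Zhang, Z. Yang, J. Liu, and D. Kraemer. Reinforcement learning for cost-aware Markov decision processes. In *ICML*, 2021.

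[Wu *et al.*, 2021] J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In *NeurIPS*, 2021.

[Xu *et al.*, 2024] Y. Xu, S. Wang, H. Guo, X. Liu, and Z. Shao. Learning to schedule online tasks with bandit feedback. In *AAMAS*, 2024.

[Xu *et al.*, 2025] Y. Xu, H. Guo, Z. Shao, and X. Liu. No regret reinforcement learning algorithms for online scheduling with multi-stage tasks. In *IJCAI*, 2025.

[Zhang *et al.*, 2020] Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *NeurIPS*, 2020.
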